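# Complete Separation for Tied Parameters and Its Application to Markov Blanket Discovery

Claude

*Autonomous unpublished manuscript*

***Abstract*—To test Markov blanket (MB) discovery under faithfulness violation, Gao and Ji made some parameters within each node of a Bayesian network (BN) equal and counted the extra independences. We ask which independences such ties create, and how many of them MB discovery can tolerate. When whole rows of the tables are tied, as in every binary network, we give a sound and complete separation criterion. It shows that the independence problem for BNs with context-specific independence lies in coNP, matching the known hardness. When single entries are tied, the problem is $\mathrm{C_=P}$-hard, so no comparable criterion exists unless the polynomial hierarchy collapses. In both cases we determine the MB for generic parameters and prove that ties never hide a member of it from the standard growth and symmetry-based algorithms. This remains true when a fraction $1-O(\log N/N)$ of all independence statements on $N$ variables are violations. In contrast, one violation caused by cancellation can make the same algorithms return the empty set.**

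***Index Terms*—Bayesian network (BN), context-specific independence, faithfulness, Markov blanket (MB), parameter tying.**

## I. Introduction

The Markov blanket (MB) of a target variable is a smallest set of variables that makes the target independent of all the others. In a faithful Bayesian network (BN), it is formed by the target's parents, children, and spouses [1]. Most guarantees for MB discovery assume faithfulness, yet the assumption can fail merely because a conditional probability table repeats some of its entries.

Gao and Ji [2] used this fact to evaluate their simultaneous MB algorithm (STMB). They drew random BNs, tied a random subset of each node's parameters, and plotted accuracy against the number of faithfulness violations. Accuracy changed little, which they attributed to the violations being under 0.1% of all statements. Their experiment raises two questions. Which violations do ties produce? And is it their small number that makes them harmless?

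We answer both questions for generic values of the free parameters.

1) For tied rows, we characterize all independences, including context-specific ones (Theorem 1).
2) Deciding an independence is coNP-complete for tied rows and $\mathrm{C_=P}$-hard for tied entries (Theorem 2).
3) Under either kind of tie, the MB is given by a rule on $2\times2$ minors, and the dependences needed to find it always survive (Theorems 3 and 4).
4) The number of violations does not decide the outcome. Discovery can succeed when almost every statement is violated, and fail when only one is (Theorem 5).

## II. Related Work

The grow-shrink algorithm (GS) [3] and incremental association MB (IAMB) [4] grow a candidate set and then shrink it. Peña *et al.* [5] proved IAMB correct under the composition property. Topology-based methods, such as iterative parent–child-based search of MB (IPCMB) [6] and STMB [2], look for the neighbors of the target first. Work beyond faithfulness includes adjacency faithfulness [7], multiple MBs [8], a $k$-order relaxation [9], and learning from an oracle that makes errors [10]. We instead start from a mechanism that creates violations and derive its consequences.

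Meek [11] proved that almost all untied parameters are faithful, and we reuse his polynomial argument in Proposition 1. Tied rows express context-specific independence (CSI) [12], and they define labeled DAGs [13] and, with stages confined to one variable, staged trees [14]. The CSI-separation rule of [12] is sound but incomplete [15]. Corander *et al.* [16] gave stronger sound inference rules and proved that recognizing the independences implied by a labeled DAG is coNP-hard. To our knowledge, no matching upper bound was known.

The work closest to Theorem 1 is Garrabrant's theory of factored sets [17], developed further in [18]. It characterizes the independences that hold among functions of independent variables under every product distribution, and [18] recovers d-separation by assigning one such variable to each row of a BN. We borrow both this representation and the use of unique factorization of polynomials. Their criterion refers to product decompositions of an event in an exponentially large space, and does not itself supply short certificates. Our contribution is to compute the decomposition for tied rows and show that it is given by connectivity in a small graph whose edges have short certificates.

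Section III fixes the model. Section IV gives the criterion and the complexity results. Section V applies the model to MB discovery, and Section VI concludes.

## III. Background

Let $G$ be a directed acyclic graph (DAG) on a set $\mathbf V$ of $N$ variables, each with finitely many states and at least two. Capital letters denote variables, small letters their values, and bold letters sets. Node $V$ has a table $\theta_V(v\mid\mathbf p)$ with one *row* for each configuration $\mathbf p$ of its parents. The joint distribution $P$ is the product of the tables. We write $\mathbf{PC}_T$ for the parents and children of $T$.

For disjoint sets, $\mathbf X\perp\mathbf Y\mid\mathbf Z=\mathbf z$ means that

$$P(\mathbf x,\mathbf y,\mathbf z)\,P(\mathbf z)=P(\mathbf x,\mathbf z)\,P(\mathbf y,\mathbf z)\quad\text{for all }\mathbf x,\mathbf y.\tag{1}$$

We write $\mathbf X\perp\mathbf Y\mid\mathbf Z$ if (1) holds in every context $\mathbf z$. This is implied by d-separation in $G$ [1].

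*Definition 1 (Violation [2]):* A *statement* $(X,Y,\mathbf Z)$ consists of an unordered pair of nodes and a set $\mathbf Z\subseteq\mathbf V\setminus\{X,Y\}$. It is a *violation* if $X\perp Y\mid\mathbf Z$ although $\mathbf Z$ does not d-separate $X$ and $Y$.

*Definition 2 (Markov Blanket [1]):* A *blanket* of $T$ is a set $\mathbf M\subseteq\mathbf V\setminus\{T\}$ with $T\perp\mathbf V\setminus(\mathbf M\cup\{T\})\mid\mathbf M$. An MB is a minimal blanket.

*Definition 3 (Tied Network):* A *tie* is an equation $\theta_V(v\mid\mathbf p)=\theta_V(v\mid\mathbf p')$. A *tied network* is a DAG with a set of ties. It is *row-tied* if, whenever two rows are tied at one state, they are tied at all states.

Since rows sum to one, every binary tied network can be regarded as row-tied. In a row-tied network, let $\sigma_V(\mathbf p)$ be the *label* of the class of rows tied to row $\mathbf p$. Each label carries one free distribution on the states of $V$.

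Let $\Theta_V$ be the polytope of tables of $V$ that satisfy the ties, and let $\Theta=\prod_V\Theta_V$. A table is *constant* if all its rows are equal. Every constant table lies in $\Theta_V$.

An edge $W\to V$ is *vacuous* if no table in $\Theta_V$ depends on $W$. Deleting it leaves the family of distributions unchanged, so we assume that $G$ has no vacuous edges.

*Proposition 1 (Generic Parameters):* For almost every $\theta\in\Theta$, the distribution $P$ is positive and satisfies only those relations (1) that hold throughout $\Theta$.

*Proof:* There are finitely many equations (1), and each is polynomial in $\theta$. A polynomial that is nonzero at some point of $\Theta$ vanishes on a null subset of the affine hull of $\Theta$. The same applies to each table entry, because the uniform tables lie in $\Theta$. ■

We call such parameters *generic*. To prove a generic dependence, it suffices to exhibit it at one point of $\Theta$, which may lie on the boundary.

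*Example 1 (Gated Chain):* Take binary nodes $T\to Y\to X$ and a common parent $W$ of $Y$ and $X$. Tie the rows of $Y$ with $W=1$, and tie the rows of $X$ with $W=0$. Each value of $W$ switches off one link of the chain, so $T\perp X\mid W$. As $T\perp W$, we also get $T\perp X$. Both statements are violations. Examples of this kind show that CSI-separation is incomplete [15].

## IV. Independence Under Tied Parameters

### A. Separation Criterion

In this subsection the network is row-tied, and a context $\mathbf Z=\mathbf z$ is fixed. A *configuration* is an assignment $\mathbf a$ to all nodes that agrees with $\mathbf z$. We write $\sigma_V(\mathbf a)$ for the label that $\mathbf a$ selects at $V$. A *source* is a pair $\rho=(W,r)$, where $W\notin\mathbf Z$ and $r$ is a label of $W$.

*Definition 4 (Twin Pair):* Configurations $\mathbf a,\mathbf b$ form a *twin pair* for the source $(W,r)$ if:

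1) $\sigma_W(\mathbf a)=\sigma_W(\mathbf b)=r$ and $a_W\ne b_W$;
2) for every other $V\notin\mathbf Z$, $\sigma_V(\mathbf a)=\sigma_V(\mathbf b)$ implies $a_V=b_V$.

The source *reaches* a node $V\notin\mathbf Z$ if one of its twin pairs has $a_V\ne b_V$. It reaches $V\in\mathbf Z$ if one of its twin pairs has $\sigma_V(\mathbf a)\ne\sigma_V(\mathbf b)$.

A twin pair thus records a change that starts at $W$ and spreads only to nodes whose label it alters.

*Definition 5 (Influence Graph):* The undirected graph $H_{\mathbf z}$ has node set $\mathbf X\cup\mathbf Y\cup\mathbf Z$. Two nodes are adjacent if some source reaches both.

To connect these notions with probabilities, give each source $\rho=(W,r)$ a *seed* $u_\rho$, which is a state of $W$. A seed vector $u$ generates a configuration in topological order. Nodes of $\mathbf Z$ keep their values $\mathbf z$, and every other node copies the seed of the label selected by its parents. Let $F_V(u)$ be the resulting value of $V$ if $V\notin\mathbf Z$, and the resulting label of $V$ if $V\in\mathbf Z$.

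Write $\theta_\rho$ for the distribution carried by $\rho$. For $V\in\mathbf Z$, write $g_V(r)$ for the probability of $z_V$ under label $r$.

*Proposition 2 (Seed Representation):* We have

$$P(\mathbf x,\mathbf y,\mathbf z)=\sum_{u:\;F_{\mathbf X}(u)=\mathbf x,\;F_{\mathbf Y}(u)=\mathbf y}\ \prod_\rho\theta_\rho(u_\rho)\prod_{V\in\mathbf Z}g_V(F_V(u)).\tag{2}$$

Moreover, $\rho$ reaches $V$ if and only if $F_V$ depends on $u_\rho$, meaning that $F_V(u)\ne F_V(u')$ for some $u,u'$ differing only at $\rho$.

*Proof:* The vector $u$ generates $\mathbf a$ exactly when the seed of $(V,\sigma_V(\mathbf a))$ equals $a_V$ for each $V\notin\mathbf Z$. The other seeds sum out, so these vectors contribute $P(\mathbf a)$ in total. Summing over $\mathbf a$ gives (2).

Let $u,u'$ differ only at $\rho=(W,r)$ and satisfy $F_V(u)\neq F_V(u')$. They generate distinct configurations $\mathbf a,\mathbf b$. The first node at which these differ selects the same label in both, so that node is $W$ and the label is $r$. Any other node outside $\mathbf Z$ with equal labels copies equal seeds. Hence $\mathbf a,\mathbf b$ is a twin pair, and $\rho$ reaches $V$.

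Conversely, let $\mathbf a,\mathbf b$ be a twin pair for $\rho$. For each $V\notin\mathbf Z\cup\{W\}$, set the seeds of $(V,\sigma_V(\mathbf a))$ and $(V,\sigma_V(\mathbf b))$ to $a_V$ and $b_V$. Condition 2 makes this consistent. Fix the remaining seeds other than $u_\rho$ arbitrarily. Then $u_\rho=a_W$ generates $\mathbf a$, and $u_\rho=b_W$ generates $\mathbf b$. ■

*Theorem 1 (Soundness and Completeness):* In a row-tied network, $\mathbf X\perp\mathbf Y\mid\mathbf Z=\mathbf z$ holds for generic parameters, or equivalently for all parameters, if and only if no path of $H_{\mathbf z}$ joins $\mathbf X$ to $\mathbf Y$.

*Proof:* First, suppose there is no such path. Divide the nodes of $H_{\mathbf z}$ into those connected to $\mathbf X$ and the rest. By Proposition 2, the functions $F_V$ on the two sides depend on disjoint sets of seeds. The sum (2) is therefore a function of $\mathbf x$ times a function of $\mathbf y$, which gives (1).

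Second, suppose there is a path. A shortest one has the form $X,V_1,\dots,V_k,Y$ with $X\in\mathbf X$, $Y\in\mathbf Y$, $k\ge0$, and all $V_i\in\mathbf Z$. Let $\rho_0,\dots,\rho_k$ be sources that witness its successive edges. We assume that $X\perp Y\mid\mathbf Z=\mathbf z$ throughout $\Theta$ and derive a contradiction.

*Step 1: A polynomial identity.* Treat all $\theta_\rho(s)$ and $g_V(r)$ as indeterminates. They fall into *groups*, one for each source and one for each $V\in\mathbf Z$. Let $m(u)$ be the monomial summed in (2). It has exactly one indeterminate from each group, and it determines $u$.

Put $Q=\sum_u m(u)$. Let $Q_x$, $Q_y$, and $Q_{xy}$ be the subsums with $F_X(u)=x$, with $F_Y(u)=y$, and with both. By assumption,

$$Q\,Q_{xy}=Q_x\,Q_y\tag{3}$$

whenever each $\theta_\rho$ is a distribution and each $g_V(r)$ lies in $(0,1)$. Both sides are homogeneous of degree two in each $\theta_\rho$, so the normalization can be dropped. Thus (3) holds on an open set and is a polynomial identity.

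*Step 2: The path lies in one irreducible factor.* The polynomial $Q$ is homogeneous of degree one in each group. Its irreducible factors over the reals are therefore homogeneous in each group, and each group occurs in exactly one factor. Call the set of groups of a factor a *block*. The monomials of $Q$ are exactly the products of one monomial from each factor.

We claim that if $\rho$ reaches $V\in\mathbf Z$, then $\rho$ and $V$ belong to the same block. Choose $u,u'$ differing only at $\rho$ with $F_V(u)\ne F_V(u')$. Take the part of $m(u')$ in the block of $V$ and the part of $m(u)$ outside it. Their product is a monomial of $Q$. If $\rho$ were outside this block, the product would have seed vector $u$, so it would equal $m(u)$. But it contains $g_V(F_V(u'))$, which $m(u)$ does not. This proves the claim.

It follows that $\rho_0,V_1,\rho_1,\dots,V_k,\rho_k$ all belong to one block. Let $Q'$ be its irreducible factor.

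*Step 3: This factor divides neither $Q_x$ nor $Q_y$.* Since $\rho_0$ reaches $X$, there are $u,u'$ differing only at $\rho_0$ with $F_X(u)\ne F_X(u')$. Set $x=F_X(u)$. By the claim, $m(u)$ and $m(u')$ agree outside the block of $Q'$. Inside it, both are monomials of $Q'$.

Suppose $Q_x=Q'R$. Comparing degrees shows that $R$ involves only groups outside the block. Since $m(u)$ occurs in $Q_x$, so does $m(u')$. This contradicts $F_X(u')\ne x$, so $Q'$ does not divide $Q_x$.

The same argument with $\rho_k$ gives a value $y$ such that $Q'$ does not divide $Q_y$. By (3), however, the irreducible polynomial $Q'$ divides $Q_xQ_y$. This contradicts unique factorization. ■

Without ties, the sources at $W$ reach only along directed paths whose interiors avoid $\mathbf Z$, and the criterion agrees with d-separation.

In Example 1 with $\mathbf Z=\emptyset$, only the source at $T$ reaches $T$. Its twin pairs have $a_W=b_W$, so it cannot reach $X$, and $T\perp X$. With $\mathbf Z=\{Y\}$, the source at $T$ reaches $Y$, and the source at $W$ reaches both $Y$ and $X$. Hence $T\not\perp X\mid Y$.

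### B. Computational Complexity

Consider the problem of deciding, from a DAG and its explicitly listed ties, whether $X\perp Y\mid\mathbf Z$ holds generically. We use the counting class $\mathrm{C_=P}$ [19]. A complete problem for it is to decide whether a Boolean circuit accepts exactly half of its inputs.

*Theorem 2 (Complexity of Generic Independence):*

1) For row-tied networks, the problem is coNP-complete. Membership in coNP also holds for sets of variables and for a single context.
2) For general tied networks, the problem is $\mathrm{C_=P}$-hard, even with $\mathbf Z=\emptyset$ and at most five states and four parents per node.

*Proof:* By Theorem 1, a dependence in a row-tied network is certified by a context $\mathbf z$, a path in $H_{\mathbf z}$, and two twin pairs for each edge of the path. These $O(N)$ configurations can be checked in polynomial time, which proves membership in coNP.

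Hardness in part 1 is due to [16]. We give a reduction because part 2 builds on it. Let $\varphi(x_1,\dots,x_n)$ be a CNF formula whose clauses have at most three literals, on distinct variables. Make each $x_i$ a binary root. Add a chain of bits $b_0\to b_1\to\dots\to b_m$, with one *clause node* after $b_0$ for each clause. A clause node also has the variables of its clause as parents. It uses one label when the preceding bit is 1 and the clause is true, and a second label otherwise.

Define the signed measure

$$\mu_j(b,\mathbf x)=P(b_j=b,\mathbf x\mid b_0=1)-P(b_j=b,\mathbf x\mid b_0=0).$$

Suppose $\mu_{j-1}(b,\mathbf x)=(2b-1)w(\mathbf x)$ for some function $w$, as is the case for $j=1$. Then $\mu_j$ equals $w(\mathbf x)$ times the difference between the transition probabilities at $b_{j-1}=1$ and at $b_{j-1}=0$. For a clause node this difference is

$$(2b-1)\,\kappa_j\,f_j(\mathbf x),\tag{4}$$

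where $f_j$ is the indicator of the clause and $\kappa_j$ is the difference of the node's two parameters. By induction,

$$P(b_m=1\mid b_0=1)-P(b_m=1\mid b_0=0)=P(\varphi\text{ is true})\prod_j\kappa_j.$$

So $b_0\perp b_m$ holds generically exactly when $\varphi$ is unsatisfiable.

For part 2, encode a given circuit by such a formula, with one variable for each input and each gate, and with $x_1$ as the output. Satisfying assignments correspond bijectively to inputs. The circuit therefore accepts half of its inputs exactly when

$$\Gamma=\sum_{\mathbf x\text{ satisfying }\varphi}(-1)^{x_1}=0.$$

We now generate the variables inside the chain. For $1\le j\le n$, the $j$th chain node has four states $(b_j,x_j)$. Its parents are the preceding node and a private root $W_j$ with states $0,\dots,4$. If $W_j=0$, it uses the row $\alpha_{b_{j-1}}$. If $W_j=1,2,3,4$, it uses the rows $\beta_0,\beta_1,\gamma_0,\gamma_1$, respectively.

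Let $A=\{(b,x):x=0\}$ and $A'=\{(b,x):b=x\}$. Tie $\beta_i$ to $\alpha_i$ at the states in $A$ for $i=0,1$, and tie $\beta_0$ to $\beta_1$ at the other states. Tie $\gamma_0,\gamma_1$ in the same way using $A'$. Since rows sum to one, these ties force $\alpha_0(A)=\alpha_1(A)$ and $\alpha_0(A')=\alpha_1(A')$. Equivalently,

$$\alpha_1(b,x)-\alpha_0(b,x)=(2b-1)\,\varepsilon_j$$

for some number $\varepsilon_j$. Every such pair of rows is feasible: take $\beta_0=\alpha_0$, let $\beta_1$ equal $\alpha_1$ on $A$ and $\alpha_0$ elsewhere, and treat $\gamma_0,\gamma_1$ likewise. After averaging over $W_j$, the transition difference has the form (4) with $f_j=1$ and $\kappa_j=P(W_j=0)\,\varepsilon_j$.

Follow these $n$ nodes by the clause nodes. End with a binary node $b_m$ whose label is $b_{m-1}\oplus x_1$. Its transition difference has the form (4) with $f_m=(-1)^{x_1}$. The same induction, with $\mathbf x$ ranging over the variables generated so far, gives

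$$P(b_m=1\mid b_0=1)-P(b_m=1\mid b_0=0)=\Gamma\prod_j\kappa_j.$$

No $\kappa_j$ vanishes identically, so $b_0\perp b_m$ holds generically exactly when $\Gamma=0$. Neither construction has a vacuous edge. ■

The polynomial hierarchy is contained in $\mathrm{BP}\cdot\mathrm{C_=P}$ [20]. If dependence under general ties always had polynomial-size, efficiently checkable certificates, the hierarchy would lie in $\mathrm{BP}\cdot\mathrm{coNP}\subseteq\Sigma_2^p$. Unless it collapses, Theorem 1 therefore has no such extension to tied entries.

## V. Application to MB Discovery

In this section the ties are arbitrary, and all independence tests are answered correctly.

### A. Existing Algorithms

A *shrink pass* visits each member $X$ of a set $\mathbf M$ once and deletes it if $X\perp T\mid\mathbf M\setminus\{X\}$ for the current $\mathbf M$. GS and IAMB keep adding nodes that depend on $T$ given the current set, stop when none is left, and then shrink.

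IPCMB and STMB begin with the routine RecogPC. It starts from $\mathbf K=\mathbf V\setminus\{T\}$ and tries subsets of $\mathbf K$ of increasing size. It deletes $X$ on finding a subset $\mathrm{Sep}(X)$ given which $X$ and $T$ are independent.

IPCMB next applies the symmetry constraint, keeping $X$ only if the search from $X$ also keeps $T$. For each retained $Y$, it adds every other neighbor $X$ of $Y$ with $X\not\perp T\mid\mathrm{Sep}(X)\cup\{Y\}$.

STMB skips the symmetry constraint and applies this last test to all $Y\in\mathbf K$ and $X\notin\mathbf K\cup\{T\}$. On finding a dependence, it adds $X$, unless a subset of $(\mathbf K\cup\{X\})\setminus\{Y\}$ makes $Y$ independent of $T$. In that case it *discards* $Y$ and moves to the next $Y$ [2, Algorithm 2, line 10]. Its two closing passes delete a node only if it is independent of $T$ given a set containing all other retained members of $\mathbf K$.

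### B. The MB of a Tied Network

*Definition 6 (Interaction):* Two parents $T,X$ of $C$ *interact at* $C$ if some table in $\Theta_C$ has

$$\theta_C(c\mid t,x,\mathbf w)\,\theta_C(c\mid t',x',\mathbf w)\ne\theta_C(c\mid t,x',\mathbf w)\,\theta_C(c\mid t',x,\mathbf w)\tag{5}$$

for some $c,t,t',x,x'$ and some values $\mathbf w$ of the other parents. Let $\mathbf B_T$ consist of $\mathbf{PC}_T$ and all nodes that interact with $T$ at some child.

For row ties, (5) says that the two diagonals of some $2\times2$ square of rows carry different multisets of labels. A spouse need not interact with $T$. For example, a third parent may decide which of the two the child responds to.

*Proposition 3 (Dependences That Survive Ties):* For generic parameters:

1) if $X$ and $T$ are adjacent, then $X\not\perp T\mid\mathbf Z$ for every $\mathbf Z$;
2) if $X$ and $T$ interact at $C$, then $X\not\perp T\mid\mathbf Z$ for every $\mathbf Z$ containing $C$.

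*Proof:* We exhibit one point of $\Theta$ for each claim.

For the first, assume by symmetry that $T\to X$. The edge is not vacuous, so some table of $X$ depends on $T$ when the other parents take some values $\mathbf w$. Use this table, and give $T$ the constant uniform table. Give every other node a constant table concentrated on one state, consistently with $\mathbf w$. Then $\mathbf Z$ is almost surely constant, while $X$ and $T$ are dependent.

For the second, use the table in (5) at $C$ and constant uniform tables at $T$ and $X$. Concentrate all other nodes as before. In the resulting context with $C=c$, the matrix $P(t,x,\mathbf z)$ is a positive multiple of $\theta_C(c\mid t,x,\mathbf w)$. It has rank at least two by (5), so (1) fails. ■

*Theorem 3 (MB Under Ties):* For generic parameters, $\mathbf B_T$ is the unique MB of $T$.

*Proof:* Since $P$ is positive, the odds of $t$ against $t'$ given all other nodes equal

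$$\frac{\theta_T(t\mid\cdot)}{\theta_T(t'\mid\cdot)}\prod_{C:\,T\to C}\frac{\theta_C(c\mid t,\cdot)}{\theta_C(c\mid t',\cdot)}.$$

A node $X\notin\mathbf B_T\cup\{T\}$ can enter this expression only as a parent of some $C$. Since (5) fails there, changing $X$ alone leaves each ratio unchanged. Changing such nodes one at a time shows that the odds depend only on $\mathbf B_T$. Hence $\mathbf B_T$ is a blanket.

A blanket omitting some $X\in\mathbf B_T$ would give $X\perp T\mid\mathbf V\setminus\{X,T\}$ by weak union. This contradicts Proposition 3. ■

*Theorem 4 (Discovery Under Ties):* For generic parameters:

1) a shrink pass turns any superset of $\mathbf B_T$ into $\mathbf B_T$;
2) GS and IAMB return $\mathbf B_T$;
3) IPCMB finds $\mathbf{PC}_T$ exactly and returns a superset of $\mathbf B_T$;
4) the output of STMB, together with the nodes it discards at line 10, contains $\mathbf B_T$.

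*Proof:* By Proposition 3, a shrink pass never deletes a neighbor of $T$. All children therefore remain, so it never deletes an interacting node either. Any other node is tested given a superset of the blanket $\mathbf B_T$ and is deleted. This proves the first claim.

The growth phase cannot stop while a neighbor is missing. Once all neighbors are present, it cannot stop while an interacting node is missing. The second claim now follows from the first.

RecogPC keeps all neighbors, and in particular all parents. By the Markov condition, it deletes every nondescendant that is not a parent. Two nodes cannot be descendants of each other, so the symmetry constraint leaves exactly the neighbors. A nonneighbor $X$ that interacts with $T$ at $C$ is a neighbor of $C$, and it depends on $T$ given $\mathrm{Sep}(X)\cup\{C\}$. IPCMB therefore adds it.

Finally, STMB never discards or deletes a neighbor. Let $X$ be a nonneighbor that interacts with $T$ at $C$. Either $X\in\mathbf K$, or $X$ is added in the loop for $Y=C$. Both closing passes condition on $C$, so neither deletes $X$. ■

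The qualifications in the last two claims are needed. In Example 1, IPCMB has $\mathrm{Sep}(X)=\emptyset$ and adds $X$, although $\mathbf B_T=\{Y,W\}$.

STMB can discard a spouse even without ties. Take the edges $T\to C\leftarrow S$, $C\to D\leftarrow S$, and $T\to E\leftarrow D$. Then $\mathbf K=\{C,D,E\}$. The spouse $D$ is discarded because $S\not\perp T\mid D$ and $D\perp T\mid\{C,S\}$, and it is never added back. By Theorem 4, restoring the discarded nodes and making one shrink pass yields an exact algorithm.

### C. Number of Violations

*Theorem 5 (Many Harmless Violations, One Fatal Violation):*

1) There are binary tied networks on $N$ nodes, with $O(\log N)$ parents per node, in which a fraction $1-O(\log N/N)$ of all statements are violations. Theorem 4 applies to every target in them.
2) For every $N\ge3$, there is a positive binary BN with exactly one violation on which GS, IAMB, IPCMB, and STMB all return the empty set, although the MB has two members.

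*Proof:* For the first claim, put $w=\lceil2\log_2N\rceil$ and $k=\lfloor N/(2w+1)\rfloor$. Segment $i\le k$ consists of a root $W_i$ and two layers $\mathbf L_{2i-1},\mathbf L_{2i}$ of $w$ nodes each. Every node in these layers has $W_i$ and the whole preceding layer, if there is one, as parents. At each node of $\mathbf L_{2i-1}$, tie the rows with $W_i=1$. At each node of $\mathbf L_{2i}$, tie the rows with $W_i=0$. The remaining nodes, at most $2w$, are isolated. No edge is vacuous.

Draw a statement uniformly. If its two nodes are $d\ge1$ segments apart, $\mathbf Z$ misses all the roots strictly between them with probability $2^{-(d-1)}$. Each segment has $2w+1$ nodes, so we may sum over $d$. Except with probability $O(w/N)$, we can name the nodes so that $X$ is in segment $i$, $Y$ is in segment $j$, and $W_l\in\mathbf Z$ for some $i<l<j$.

Either value of $W_l$ switches off all edges between two consecutive layers. With $W_l$ fixed, the joint distribution thus splits into two factors on disjoint sets of variables, one containing $X$ and the other $Y$. Hence $X\perp Y\mid\mathbf Z$.

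Except with probability at most $4k\,2^{-(w-2)}=O(1/N)$, each layer has a node in $\mathbf Z$ and a node outside $\mathbf Z\cup\{X,Y\}$. Follow a directed path from $X$ through unconditioned nodes of successive layers. If $Y$ lies in a layer, end the path at $Y$. If $Y=W_j$, end it at a conditioned node of $\mathbf L_{2j-1}$ and append the edge from $Y$. The path is active in both cases, so the statement is a violation.

For the second claim, use the states $\pm1$. Let $S,T,\eta_0,\dots,\eta_{N-3}$ be independent, with $S$ uniform and the others of mean $1/2$. The nodes are $T$, $S$, $C=TS\eta_0$, and $D_i=S\eta_i$ for $1\le i\le N-3$. The edges are $T\to C\leftarrow S$ and $S\to D_i$.

Consider a d-connected statement, in the context $\mathbf z$ where all of $\mathbf Z$ equals $+1$. If $\{X,Y\}=\{T,C\}$, then

$$E[C\mid T,\mathbf z]=\tfrac12\,T\,E[S\mid\mathbf z].$$

This gives independence for $\mathbf Z=\emptyset$ and dependence otherwise.

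For any other pair, d-connection requires $S\notin\mathbf Z$, and it requires $C\in\mathbf Z$ if $T$ is in the pair. Given $S$ and $\mathbf z$, the two variables are independent. Each has a conditional mean with nonzero slope in $S$. This is immediate for $S$, $C$, and $D_i$. For $T$ it follows from $P(t\mid s,C=1)\propto P(t)P(\eta_0=ts)$. Their covariance given $\mathbf z$ is the product of the two slopes and $\mathrm{Var}(S\mid\mathbf z)$, which is nonzero.

Thus $(T,C,\emptyset)$ is the only violation, and the MB of $T$ is $\{C,S\}$. Since $T$ is marginally independent of each other node, the growth phase adds nothing and RecogPC deletes everything. All four algorithms return the empty set. ■

The low percentage of violations reported in [2] is what one should expect from large dense graphs, in which independences of any kind are rare. The next proof adapts the use of paths of length two in [21] to tied parameters.

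*Proposition 4 (Random Ties):* On $N$ ordered binary nodes, include each forward edge independently with probability $q$. Mark each row independently with probability $p$, and tie together the marked rows of each node. For generic parameters, the expected fraction of statements that are independences is at most $\bigl(1-q^2(1-p)^2/2\bigr)^{N-2}$.

*Proof:* Fix $X<Y$ and draw $\mathbf Z$ uniformly. Let $e_{\mathbf A}$ denote the row in which exactly the parents in $\mathbf A$ equal 1. For each other node $M$, consider one event:

1) if $M<X$: $X\leftarrow M\to Y$, $M\notin\mathbf Z$, and row $e_M$ is unmarked at both $X$ and $Y$;
2) if $X<M<Y$: $X\to M\to Y$, $M\notin\mathbf Z$, and row $e_X$ of $M$ and row $e_M$ of $Y$ are unmarked;
3) if $Y<M$: $X\to M\leftarrow Y$, $M\in\mathbf Z$, and row $e_{\{X,Y\}}$ of $M$ is unmarked.

These $N-2$ events involve distinct edges and rows. They are independent, and each has probability at least $q^2(1-p)^2/2$. It remains to show that each forces dependence.

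In case 3, $X$ and $Y$ interact at $M$, so Proposition 3 applies. In cases 1 and 2, an edge $X\to Y$, if present, is not vacuous because $Y$ has an unmarked row, and Proposition 3 applies again. If that edge is absent, fix all other nodes at 0 and make the first of the three nodes uniform. Let each of the other two equal 1 exactly in its named row. Then $X=M=Y$ is a fair bit and $\mathbf Z$ is constant. ■

### D. Discussion

Our results concern exact tests and generic values. They do not bound the strength of the surviving dependences, and they do not cover coincidences caused by the finite parameter grid that [2] also used.

We have read the tying step of [2] as equating probabilities of the same state of the same node. Neither restriction can be dropped from Proposition 3. Equating the two states of $S$ produces the fatal violation in Theorem 5. For ties across nodes, let the binary roots $A$ and $B$ share one distribution, and let $C$ use label $A$ when a third root $T$ is 0 and label $B$ otherwise. Then the adjacent nodes $T$ and $C$ are independent for all parameter values.

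## VI. Conclusion

We have characterized the independences created by tied rows and shown that deciding them is coNP-complete, while tied entries make the problem $\mathrm{C_=P}$-hard. Under both kinds of tie, the generic MB has a local description, and existing algorithms recover it with at most a small final correction. Their robustness comes from which statements ties can violate, whatever the number of violations. It remains open to give finite-sample guarantees, and to settle the complexity of generic independence for tied entries when every variable has three states.
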